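\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf\large Trimmed splinets -- the optimal order of the total support\\ of nearly orthonormal spline bases}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The $B$-splines of degree $k$ overlap $k+1$ times, but their condition number can be exponential in $k$.
We show that, for every degree and all knots, the spline space has a basis that overlaps at most $Ck$ times and whose Gram matrix is within $e^{-k}$ of the identity. Here $C$ is an absolute constant.
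More generally, in dimension $N\ge k$ and for an error $\varepsilon\le1/2$ in the Gram matrix, the smallest relative total support that can be guaranteed for all knots is of the exact order
$k\log(2+\min\{N,\log(1/\varepsilon)\}/k)$.
The lower bound holds for equally spaced knots and for all bases, including those with disconnected supports.
The upper bound is attained by rotating the tuplets of a splinet and removing negligible tails.
Its proof rests on a knot-independent inequality for the principal angles between two windows of $B$-splines.
\end{abstract}

{\small\noindent {\bf keywords:} $B$-splines, orthogonalization, splinets, total positivity, sparse approximate inverses.

\noindent{\bf AMS:} 41A15, 65D07, 65F25}

\section{Introduction}
A basis of splines is most useful when it is both local and orthonormal.
The $B$-splines of degree $k$ are as local as possible, since only $k+1$ of them are active on a knot interval.
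They are far from orthonormal: their worst condition number is $2^k$, up to a power of $k$ \cite{Lyche,SS,Zhong}.

Liu, Nassar and Podg\'orski \cite{LNP} proposed to measure the cost of orthogonalization by the {\it relative total support}, the sum of the lengths of the supports divided by the range of the knots.
Their orthonormal basis, the {\it splinet}, has relative total support about $k\log_2(N/k)$ in dimension $N$.
They observed that stopping its dyadic construction early gives a nearly orthonormal basis whose relative total support is bounded in $N$.
They estimated the error for linear splines on equally spaced knots and tested cubic splines numerically.
This leaves the question of how much locality must be given up for a prescribed accuracy, when the degree and the knots are arbitrary.

We answer this question up to absolute constants.
Let $N\ge k\ge1$ and $0\le\varepsilon\le1/2$, and require the Gram matrix to be within $\varepsilon$ of the identity in the spectral norm.
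In the worst case over the knots, the smallest relative total support is of the order
\begin{equation}\label{eq:law}
\Lambda(k,N,\varepsilon)=k\log\Big(2+\frac{\min\{N,\log(1/\varepsilon)\}}{k}\Big).
\end{equation}
The upper bound even holds for the number of basis elements active on each knot interval.
In particular, a constant factor more overlap than that of the $B$-splines replaces an exponentially large condition number by an exponentially small error.
In matrix terms, for each $B$-spline Gram matrix $\mathbf H$ there is a square matrix $\mathbf P$, with at most $Ck$ non-zero entries in each row, such that
\[
\|\mathbf P^\top\mathbf H\mathbf P-\mathbf I\|\le e^{-k}.
\]
Stopping the dyadic construction early requires about $\log_2k$ or more passes for this accuracy, and each pass costs $k$ in the count of \cite{LNP}.

The closest earlier estimates concern the exponential decay of $\mathbf H^{-1}$ for arbitrary knots \cite{deBoor76,DMS,PS}.
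Their rates are obtained from the condition number of the $B$-splines and deteriorate with it.
Moreover, they describe only the strongest interaction between distant splines.
Across a block of $B$-splines there are up to $k$ independent interactions, and we need to show that most of them are much weaker than the strongest one.
Our main tool says that, for $1\le j\le k$, if a window of $n$ consecutive $B$-splines is moved by $j$ places, then the product of the cosines between the two spans is at most $\exp(5j^2-j^2n/(k+1))$.
The knots do not enter this bound.

Some ideas that we use are known.
The dyadic construction is a form of block cyclic reduction and of nested dissection, see \cite{Heller,KPW}.
Compressing the separators of a dissection to their numerical rank underlies hierarchical solvers such as \cite{HY,Cambier}. What we add to it is a rank bound that is uniform in the knots and in the degree.
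The zero counting is in the tradition of \cite{BS}.
The summation over scales in our lower bound is borrowed from circuit complexity \cite{DDPW}, and a related $N\log N$ bound for orthogonal matrices with a full column is in \cite{CS}.

Section~\ref{sec:basics} fixes the notation, and Section~\ref{sec:splinet} reviews the splinet and the cost of stopping it.
Section~\ref{sec:trim} states the angle estimates and defines the new basis.
Its efficiency and optimality are the subject of Section~\ref{sec:eff}.
The proofs are collected in Section~\ref{sec:proofs}.

\section{Basics on the $B$-splines}\label{sec:basics}
\subsection{Knots, supports and accuracy}
Throughout, $k\ge1$ is the degree (called the order in \cite{LNP}) and $m=k+1$.
The letters $c,C$ denote positive absolute constants that may change from line to line.
Inner products and norms of functions are those of $L_2(\mathbb R)$, and $|\cdot|$ is the Euclidean norm of a vector.

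For knots $\xi_1<\dots<\xi_{N+m}$, let $B_\nu$ be the $B$-spline with knots $\xi_\nu,\dots,\xi_{\nu+m}$, in the partition of unity normalization.
The span $\mathcal S$ of $B_1,\dots,B_N$ consists of all compactly supported $C^{k-1}$ splines of degree $k$ with these knots.
Multiple knots and free ends are treated in Remark~\ref{rem:mult}.

\begin{definition}
A basis of $\mathcal S$ is {\it $\varepsilon$-orthonormal} if its Gram matrix is within $\varepsilon$ of the identity in the spectral norm.
Its {\it overlap} is the maximum, over the knot intervals, of the number of its elements that do not vanish identically on the interval.
\end{definition}
The relative total support never exceeds the overlap.

\subsection{Standard facts}
A matrix is {\it totally nonnegative} if all its minors are nonnegative.
We use the following facts, see \cite{deBoor,Karlin}.
\begin{itemize}
\item[(B1)] The $B$-splines active on a knot interval are linearly independent there.
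The coefficient of such a $B_\nu$ in a spline is the blossom of that polynomial piece at $\xi_{\nu+1},\dots,\xi_{\nu+k}$.
Differentiation replaces the coefficients $a_\nu$ by $k(a_\nu-a_{\nu-1})/(\xi_{\nu+k}-\xi_\nu)$.
The divided difference $[\xi_\nu,\dots,\xi_{\nu+m}]f$ is a positive multiple of $\ip{f^{(m)}}{B_\nu}$.
\item[(B2)] With $b_\nu=B_\nu/(\xi_{\nu+m}-\xi_\nu)^{1/2}$, we have $C^{-m}|a|\le\|\sum a_\nu b_\nu\|\le|a|$, see \cite{SS}.
\item[(B3)] A combination of $d$ $B$-splines has at most $d-1$ sign changes.
For any $d-1$ given points, some non-zero combination of them is alternately $\ge0$ and $\le0$ on the $d$ intervals into which the points divide the line \cite{JK}. This holds in degree zero as well.
\item[(B4)] The Gram matrix $\mathbf H=[\ip{B_\mu}{B_\nu}]$ is totally nonnegative, and each of its minors with positive diagonal entries is positive.
\end{itemize}
Fact (B4) follows from the composition formula, the total nonnegativity of collocation matrices, and the Schoenberg--Whitney theorem applied at the midpoints of the intersections of the paired supports.

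\section{Dyadic orthogonalizations}\label{sec:splinet}
\subsection{The splinet}
We recall the construction of \cite{LNP} in a form that suits every $N$.
For $1\le p\le\lceil N/k\rceil$, the {\it tuplet} $T_p$ is the span of the $B_\nu$ with $(p-1)k<\nu\le\min(pk,N)$.
For other $p$ put $T_p=\{0\}$.
The {\it level} $l(p)$ is the exponent of the largest power of two that divides $p$.
For $0\le s\le l(p)$, the blocks
\[
D^-_{p,s}=\sum_{0<i<2^s}T_{p-i},\qquad D^+_{p,s}=\sum_{0<i<2^s}T_{p+i}
\]
are orthogonal, since $B$-splines separated by a full tuplet do not overlap.
For $u\in T_p$, let $E_su$ be $u$ minus its orthogonal projection onto $D^-_{p,s}\oplus D^+_{p,s}$.
It is supported in
\[
I_{p,s}=[\xi_{(p-2^s)k+1},\,\xi_{(p+2^s)k+1}],
\]
where indices out of range are replaced by the nearest admissible ones.
For fixed $s$, the intervals $I_{p,s}$ with $l(p)\ge s$ cover each knot interval at most twice.

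The spaces $E_{l(p)}T_p$ are mutually orthogonal and add up to $\mathcal S$.
Indeed, if $q\ne p$ and $l(q)\le l(p)$, then $E_{l(q)}T_q$ either lies in one of $D^\pm_{p,l(p)}$ or is separated from $E_{l(p)}T_p$ by a full tuplet.
A splinet is obtained by choosing an orthonormal basis in each of these spaces.

\subsection{The stopped splinet}
Stopping after $s$ passes means taking orthonormal bases of the spaces $E_{\min(s,l(p))}T_p$ instead.
Each element is then confined to $2^{s+1}k$ consecutive knot intervals.

\begin{proposition}\label{prop:stop}
Fix $k$, $L$ and $0<\varepsilon\le1/2$, and let the knots be equally spaced.
Suppose that for arbitrarily large $N$ there is an $\varepsilon$-orthonormal basis with each element confined to $L$ consecutive knot intervals.
Then $L\ge\frac m{2\pi}\log(1/\varepsilon)$.
In particular, a stopped splinet that is $\varepsilon$-orthonormal for arbitrarily large $N$ needs $s\ge\log_2\log(1/\varepsilon)-4$ passes.
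\end{proposition}
At accuracy $e^{-k}$, therefore, some elements must extend over $ck^2$ intervals.
We shall arrange that very few do.

\section{The trimmed splinets}\label{sec:trim}
\subsection{Angles between spaces of $B$-splines}
By the {\it cosines} between two subspaces we mean the singular values of the orthogonal projection of one onto the other, in decreasing order.

\begin{theorem}\label{thm:det}
For arbitrary knots, $1\le j\le k$ and $1\le n\le N-j$, the product of the $n$ cosines between $\operatorname{span}(B_1,\dots,B_n)$ and $\operatorname{span}(B_{1+j},\dots,B_{n+j})$ is at most
\[
\exp\big(-j^2(n/m-5)\big).
\]
\end{theorem}
Only $j$ of these cosines differ from one, so their geometric mean decays at a rate proportional to $j$.
The next result turns this into a bound for the whole interaction across a block.

Let $D$ be spanned by $n$ consecutive $B$-splines.
Let $A_-$ and $A_+$ be spanned by all the preceding and all the following ones.
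Denote by $\rho_j(D)$ the $j$th cosine between
\begin{equation}\label{eq:UV}
U=(A_-+D)\ominus D\quad\text{and}\quad V=(A_++D)\ominus D,
\end{equation}
or zero if there are fewer than $j$ cosines.

\begin{theorem}\label{thm:rank}
For arbitrary knots and all $j\ge1$,
\[
\rho_j(D)\le C^m\exp\Big(-\frac n{24}\Big(\frac jm\Big)^3\Big).
\]
\end{theorem}
Thus, across a block of $\lambda k$ $B$-splines, at most $Ck\lambda^{-1/3}$ cosines exceed $e^{-k}$.

\subsection{The trimming algorithm}
A splinet leaves us free to rotate the basis within each tuplet.
We use this freedom to separate the few directions that need long tails from the many that do not.

\begin{algorithm}[The trimmed splinet]\label{alg}
Given the knots, $k$ and $0\le\varepsilon\le1/2$, put $\eta_s=2^{-s}\varepsilon/(18\sqrt k)$.
For each tuplet $T_p$, with $l=l(p)$, proceed as follows.
\begin{description}
\item[\sc Step 1.] For $0\le s<l$, consider the map $E_su\mapsto E_su-E_{s+1}u$ on $E_sT_p$.
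Let $G_s\subset T_p$ be such that $E_sG_s$ is spanned by its right singular vectors with singular values at most $\eta_s$.
\item[\sc Step 2.] Put $F_s=G_s\cap\dots\cap G_{l-1}$ and $F_l=T_p$.
Choose a basis of $T_p$ that contains a basis of each of the nested spaces $F_s$ and whose image under $E_l$ is orthonormal.
\item[\sc Step 3.] For each $u$ in this basis, let $s(u)$ be the least $s$ with $u\in F_s$, and output $E_{s(u)}u$.
\end{description}
\end{algorithm}

\section{Efficiency of the trimmed splinets}\label{sec:eff}
\subsection{Locality}
\begin{theorem}\label{thm:upper}
Let $N\ge k\ge1$ and $0\le\varepsilon\le1/2$.
For arbitrary knots, Algorithm~\ref{alg} produces an $\varepsilon$-orthonormal basis of $\mathcal S$ with overlap at most $C\Lambda(k,N,\varepsilon)$.
\end{theorem}
By (B1), the overlap bounds the number of non-zero entries in each row of the coefficient matrix.
The choice $\varepsilon=e^{-k}$, together with Kronecker products, gives the following.

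\begin{corollary}
For arbitrary knots there is a square matrix $\mathbf P$, with at most $Ck$ non-zero entries in each row, such that $\|\mathbf P^\top\mathbf H\mathbf P-\mathbf I\|\le e^{-k}$.
Every tensor product spline space of degree $k$ in each of $d$ variables has a basis with at most $(Ck)^d$ elements active on each cell and with Gram matrix within $(1+e^{-k})^d-1$ of the identity.
\end{corollary}
(When $N<k$, any orthonormal basis will do.)

\begin{remark}\label{rem:mult}
The existence statements extend to knots of multiplicity up to $m$, and hence to splines without boundary conditions.
Approximate such knots by simple ones.
The $b_\nu$ converge in $L_2$, and the coefficient matrices are bounded by (B2).
A subsequence with a fixed pattern of zeros converges, and its limit has the same bounds on the error and on the overlap.
\end{remark}

\subsection{Optimality}
\begin{theorem}\label{thm:lower}
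Let $N\ge k\ge1$ and $0\le\varepsilon\le1/2$, and let the knots be equally spaced.
Every $\varepsilon$-orthonormal basis of $\mathcal S$ has relative total support at least $c\Lambda(k,N,\varepsilon)$.
The supports need not be intervals.
\end{theorem}
Theorems~\ref{thm:upper} and~\ref{thm:lower} establish \eqref{eq:law} both for the total support and for the overlap.
Table~\ref{tab} compares the bases.
All statements concern exact arithmetic, and we have not tried to make the constants small.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}\toprule
Basis & $B$-splines & splinet & stopped splinet & trimmed splinet\\\midrule
Relative total support & $k+1$ & $k\log_2(N/k)$ & $\ge k(\log_2k-4)$ & $\le Ck$\\
Error $\varepsilon$ & not small & $0$ & $e^{-k}$ & $e^{-k}$\\\bottomrule
\end{tabular}
\caption{Equally spaced knots and large $N$. For the splinet and the stopped splinet, each level is counted as $k$, as in \cite{LNP}.}\label{tab}
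\end{table}

\section{Proofs and auxiliary results}\label{sec:proofs}
\subsection{The product of the cosines}
Theorem~\ref{thm:det} follows from an estimate for the four corners of an inverse matrix.

\begin{lemma}\label{lem:corner}
Let $\mathbf G$ be a $d\times d$ submatrix of $\mathbf H$, $d\ge2$, with consecutive rows and consecutive columns.
Assume that the indices of its first row and its first column differ by at most $m-2$.
Then
\[
\chi:=\frac{(\mathbf G^{-1})_{1d}(\mathbf G^{-1})_{d1}}{(\mathbf G^{-1})_{11}(\mathbf G^{-1})_{dd}}\le\exp(10-2d/m).
\]
\end{lemma}

The idea is to construct a nonnegative matrix with unit diagonal and with spectral radius at most $2m$.
If $\chi$ were not small, this matrix would have too many large entries.

Put $K=d+m$.
Let $x_1<\dots<x_K$ be the knots of the $B$-splines that index the columns, and let $\mathcal S_0$ be their span.
Let $y_1<\dots<y_K$ be the knots of those that index the rows.
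The assumption gives $y_m>x_1$ and $y_{d+1}<x_K$.

Let $\mathcal V$ be the space of all $v\in C^{m-2}(\mathbb R)$ that are polynomials of degree at most $m$ on each $(x_l,x_{l+1})$ and are constant on $(-\infty,x_1]$ and on $[x_K,\infty)$.
Define $\gamma(v)\in\mathbb R^{K+1}$ by
\[
\gamma_0=(-1)^mv(x_1),\qquad \gamma_l=(-1)^{m+l}v^{(m)}|_{(x_l,x_{l+1})}\ \ (0<l<K),\qquad \gamma_K=(-1)^Kv(x_K).
\]
Inequalities between vectors are meant entrywise.

\begin{lemma}\label{lem:rolle}
If $v\in\mathcal V$ and $\gamma(v)>0$, then there are no points $z_1<\dots<z_{d+1}$ with $(-1)^{m+i}v(z_i)\ge0$ for all $i$.
\end{lemma}
\begin{proof}
Suppose there are.
Since $\gamma_0,\gamma_K>0$, they lie in $(x_1,x_K)$, and the inequalities extend to $z_0=x_1$ and $z_{d+2}=x_K$.
If $m>2$, the mean value theorem gives a point of $(z_{i-1},z_i)$ at which $(-1)^{m+i}v'\ge0$.
Since $v'$ vanishes at $x_1$ and $x_K$, we can append these two points again.
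So $v'$ has the same pattern at one more point.

After $m-2$ such steps, $w=v^{(m-2)}$ satisfies $(-1)^{m+i}w(z_i)\ge0$ at some points $x_1=z_0<\dots<z_K=x_K$.
The function $w$ is continuous, and it has degree exactly two on each knot interval.
Hence there are points $t_i\in(z_{i-1},z_i)$, not knots, with $(-1)^{m+i}w'(t_i)>0$, $1\le i\le K$.
Let $i\ge1$ be the least index with $t_{i+1}<x_{i+1}$. It exists because $t_K<x_K$.
Then $x_i<t_i<t_{i+1}<x_{i+1}$, so $(-1)^{m+i}w''<0$ on this interval.
This contradicts $\gamma_i>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
{\it Step 1: fundamental splines.}
By (B4), $\mathbf G$ and all its submatrices of order $d-1$ have positive determinants.
By Jacobi's formula for the minors of an inverse, $[(-1)^{\mu+\nu}(\mathbf G^{-1})_{\mu\nu}]$ is totally nonnegative, with positive entries.
By (B1), there is a unique $s_i\in C^{2m-2}(\mathbb R)$ with
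\[
s_i^{(m)}\in\mathcal S_0,\qquad s_i(y_p)=(-1)^i\delta_{ip},\quad 1\le i,p\le K.
\]
Put $h_{li}=\gamma_l(s_i^{(m-1)})$.

The values of $s_i^{(2m-1)}$ are obtained from the data by taking divided differences $m$ times, applying $\mathbf G^{-1}$, and differentiating $m-1$ times, up to positive diagonal factors.
Once alternating signs are removed, each differencing and each differentiation is a bidiagonal matrix with two positive diagonals.
Hence $[h_{li}]$, $0<l<K$, $1\le i\le K$, is totally nonnegative and has positive entries.
Its first and last columns involve only the first and last columns of $\mathbf G^{-1}$, respectively, and the same is true of the rows.
Therefore the numbers $\tau_i=\frac12\log(h_{K-1,i}/h_{1i})$ satisfy
\begin{equation}\label{eq:tau}
\tau_1\le\dots\le\tau_K,\qquad \chi=e^{-2(\tau_K-\tau_1)}.
\end{equation}

We also have $h_{0i},h_{Ki}>0$.
Indeed, $f=s_i^{(m-1)}$ is orthogonal to the $d$ $B$-splines of degree $m-2$ on the knots $y_p$, $p\ne i$.
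These are linearly independent on $(x_1,x_K)$, because $y_m>x_1$ and $y_{d+1}<x_K$, and $f$ vanishes on no subinterval of $(x_1,x_K)$.
If $f$ had fewer than $d$ sign changes, (B3) would give a combination $g$ of them with $fg\ge0$ and $\int fg>0$.
So $f$ has at least $d$ sign changes, whereas $f'\in\mathcal S_0$ has at most $d-1$.
Consequently $f$ changes sign inside each maximal interval of monotonicity in $[x_1,x_K]$.
As $h_{1i},h_{K-1,i}>0$, the sign of $f'$ is $(-1)^{m+1}$ near $x_1$ and $(-1)^K$ near $x_K$.
The claim follows.

{\it Step 2: a maximum principle.}
Let $\Phi$ be the space of all $\varphi$ with $\varphi^{(m)}\in\mathcal V$ and $\varphi(y_p)=0$ for all $p$.
The map $\varphi\mapsto\gamma(\varphi^{(m)})$ is injective on $\Phi$, by the uniqueness in Step 1.
Counting conditions gives $\dim\mathcal V\ge2K-m+1$ and $\dim\Phi\ge K+1$, so it is a bijection onto $\mathbb R^{K+1}$.
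Thus, for some numbers $g_{pl}$,
\[
(-1)^p\varphi'(y_p)=\sum_{l=0}^Kg_{pl}\,\gamma_l(\varphi^{(m)}),\qquad\varphi\in\Phi.
\]
We claim that $g_{pl}\ge0$.
Let $\gamma(\varphi^{(m)})>0$, and suppose that $(-1)^p\varphi(y)<0$ for some $y\in(y_p,y_{p+1})$.
Then $(-1)^i\varphi\ge0$ at the $i$th of the points $y,y_1,\dots,y_K$ taken in increasing order.
Applying the mean value theorem $m$ times contradicts Lemma~\ref{lem:rolle}.
Hence $(-1)^p\varphi\ge0$ on each $(y_p,y_{p+1})$, and so $(-1)^p\varphi'(y_p)\ge0$ for all $p$.
The claim follows by continuity.

{\it Step 3: a matrix with spectral radius at most $2m$.}
The function $\psi_i(x)=(x-y_i)s_i(x)$ belongs to $\Phi$, and by the Leibniz rule
\begin{equation}\label{eq:leib}
\gamma(\psi_i^{(m)})=(mh_{0i},\,2mh_{1i},\dots,2mh_{K-1,i},\,mh_{Ki}).
\end{equation}
So the matrix $\mathbf M$ with $M_{pi}=(-1)^p\psi_i'(y_p)$ is nonnegative, and $M_{ii}=1$.
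Suppose that its spectral radius $\mu$ exceeds $2m$, and let $z\ge0$ be a corresponding eigenvector.
Then $\sum_iz_i(\mu s_i-\psi_i')$ vanishes at $y_1,\dots,y_K$.
Its derivative $v$ of order $m-1$ lies in $\mathcal V$ and has $d+1$ distinct zeros, by Rolle's theorem.
But $\gamma(v)>0$ by \eqref{eq:leib}, which contradicts Lemma~\ref{lem:rolle}.

Write $\mathbf M$ as the sum of $\mathbf M^\circ=[2m\sum_{0<l<K}g_{pl}h_{li}]$ and the terms with $l=0$ and $l=K$.
All three are nonnegative, so each has spectral radius at most $2m$.
The last two have rank at most one, so each has trace at most $2m$.
The numbers $w_i=M^\circ_{ii}$ therefore satisfy
\begin{equation}\label{eq:trace}
W:=\sum_iw_i\ge K-4m.
\end{equation}

{\it Step 4: conclusion.}
For $i<p$, the ratio $h_{lp}/h_{li}$ is nondecreasing in $0<l<K$, and its last value is $e^{2(\tau_p-\tau_i)}$ times its first.
Hence
\[
M^\circ_{ip}M^\circ_{pi}\ge w_i\min_{0<l<K}\frac{h_{lp}}{h_{li}}\cdot w_p\min_{0<l<K}\frac{h_{li}}{h_{lp}}=w_iw_p\,e^{-2|\tau_i-\tau_p|}.
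\]
For $\mu>2m$, the vector $z=(\mu\mathbf I-\mathbf M^\circ)^{-1}\mathbf 1$ is positive and $\mathbf M^\circ z\le\mu z$.
The inequality of arithmetic and geometric means (compare \cite{Kingman}) gives
\[
\sum_{i,p}w_iw_pe^{-|\tau_i-\tau_p|}\le\sum_{i,p}\sqrt{M^\circ_{ip}M^\circ_{pi}w_iw_p}\le\sum_{i,p}w_iM^\circ_{ip}\frac{z_p}{z_i}\le\mu W.
\]
On the other hand, the kernel $e^{-|\tau-\tau'|}$ is positive definite.
Lebesgue measure on $[\tau_1,\tau_K]$, with unit masses added at both ends, has potential $2$ on this interval and total mass $2+\tau_K-\tau_1$.
By the Cauchy--Schwarz inequality, the left side above is at least $2W^2/(2+\tau_K-\tau_1)$.
Letting $\mu\downarrow2m$, we get $W\le m(2+\tau_K-\tau_1)$.
With \eqref{eq:trace}, this gives $\tau_K-\tau_1\ge d/m-5$, and \eqref{eq:tau} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For $1\le a,b\le j+1$, let $\Delta_{a,b}$ be the minor of $\mathbf H$ with $n$ consecutive rows starting at $a$ and $n$ consecutive columns starting at $b$.
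It is positive by (B4).
The square of the product of the cosines is
\[
\frac{\Delta_{1,j+1}\Delta_{j+1,1}}{\Delta_{1,1}\Delta_{j+1,j+1}}=\prod_{a,b=1}^j\frac{\Delta_{a,b+1}\Delta_{a+1,b}}{\Delta_{a,b}\Delta_{a+1,b+1}}.
\]
By Cramer's rule, each factor is the number $\chi$ for a submatrix of order $n+1$ with $|a-b|\le m-2$.
Apply Lemma~\ref{lem:corner}.
\end{proof}

\subsection{The individual cosines}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Write $u\in U$ as $u_-+u_0$ with $u_-\in A_-$, $u_0\in D$, and define $v_+\in A_+$ for $v\in V$ in the same way.
By (B2), the coefficients of $u_-$ in the basis $(b_\nu)$ have norm at most $C^m\|u\|$, and $\|u_-\|\le C^m\|u\|$.
We have $\ip uv=\ip{u_-}v$, and only the last $k$ coefficients of $u_-$ contribute.
So $\rho_j=0$ for $j>k$.
Since $\rho_j\le1$, we may assume $j\le k$ and $n\ge20m$.

The non-zero cosines between $U$ and $V$ equal those between their orthogonal complements in the direct sum $U+V$, as one sees by splitting this sum into principal planes.
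These complements are $\mathcal S\ominus(A_-+D)$ and $\mathcal S\ominus(A_++D)$, and they grow when $D$ shrinks.
Thus
\begin{equation}\label{eq:mono}
\rho_j(D)\le\rho_j(D')\quad\text{for every sub-block }D'\subset D.
\end{equation}

Let $x_1<\dots<x_{n+m}$ be the knots of $D$.
Divide its first $3m$ knot intervals into three groups of $m$, with lengths $\ell_1,\ell_2,\ell_3$.
Do the same at the right end, counting inwards.
Put $R=jn/(4m^2)$.

\medskip
{\it Case 1: $\ell_3>e^R\ell_2$ at one of the ends.}
By symmetry, let it be the left end, and put the origin at $x_{m+1}$.
The interval $(\ell_2,e^R\ell_2)$ contains fewer than $m$ knots.
Divide it into $\lceil2m/j\rceil\le3m/j$ parts of equal logarithmic length.
One part $(r,r')$ contains fewer than $j/2$ knots, and $r/r'\le e^{-Rj/(3m)}$.
It is enough to show
\begin{equation}\label{eq:case1}
\rho_j(D)\le C^m(r/r')^{j/2},
\end{equation}
because $Rj^2/(6m)=n(j/m)^3/24$.
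We may assume $r'\ge2r$, as \eqref{eq:case1} is trivial otherwise.

Require of $v\in V$ that it be a single polynomial $q$ on $(r,r')$, and that $q$ vanish to order $\lfloor j/2\rfloor$ at the origin.
These are at most $j-1$ linear conditions.
Write $q(x)=\sum a_i(x/r')^i$.
Since $q=v$ on $(r'/2,r')$, expansion in Legendre polynomials gives $\sum|a_i|\le C^m(r')^{-1/2}\|v\|$.

Let $w$ be the spline with knots $x_{m+1},\dots,x_{2m}$ that is zero to the left of them and equals $q$ to the right.
It exists because the $m$ powers $(x-x_i)^k$ form a basis of the polynomials of degree at most $k$.
Represent $w$ on $[0,r]$ by $B$-splines, with an $m$-fold knot at $r$.
The coefficients are values of the blossom of $q$ on $[0,r]^k$, so $|w|\le\sum|a_i|(r/r')^i$ there.
Hence
\[
\|w\|_{L_2(-\infty,r)}\le C^m(r/r')^{\lfloor j/2\rfloor+1/2}\|v\|.
\]
As $v=w$ on $(r,r')$, the function $(v-w)\mathbf 1_{(-\infty,r)}$ belongs to $D$ and is orthogonal to $v$.
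Therefore $\|v\|_{L_2(-\infty,r)}\le\|w\|_{L_2(-\infty,r)}$.
Every $u_-$ is supported to the left of $r$, and \eqref{eq:case1} follows from the minimax principle.

\medskip
{\it Case 2: $\ell_3\le e^R\ell_2$ at both ends.}
We shrink the block and replace the knots outside it by convenient ones.

The second group contains an interval $J=(x_{a-1},x_a)$ with the following property: every union of $i$ consecutive intervals from the three groups that contains $J$ has length at least $i\ell_2/(6m)$.
Otherwise the second group could be covered by unions violating this bound, with each interval used at most twice, and their total length would be less than $\ell_2$.
Choose $x_b$ at the right end in the same way.
Let $D'$ be the block with knots $x_a,\dots,x_b$, and let $P'$ be the orthogonal projection onto it.
Its dimension is $n'\ge n-4m$.

Let $B_\nu$ be one of the $k$ $B$-splines that immediately precede $D'$, and let $q$ be its piece on $J$.
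Differentiate it $i$ times by (B1).
There are $2^i$ terms, and in each term that is active on $J$ the denominators are lengths of unions of $k,k-1,\dots,k-i+1$ intervals containing $J$.
So $|q^{(i)}(x_a)|\le(12m/\ell_2)^i$.
With $Y=\ell_2+\ell_3\le2e^R\ell_2$, we obtain
\begin{equation}\label{eq:taylor}
\sum_{i=0}^k|q^{(i)}(x_a)|\,Y^i/i!\le e^{24m+kR}.
\end{equation}

For $0\le i\le k$, put $y_i=x_a-Y(1+i/k)$, and let $u_i$ be the $B$-spline with knots $y_i,x_a,\dots,x_{a+k}$.
On $J$ it equals $((x-y_i)/Y)^k$ times a number in $[3^{-k},1]$.
The Lagrange polynomials for the nodes $1+i/k$ have coefficients of size at most $3^kk^k/(i!(k-i)!)\le(6e)^k$.
Solving the Vandermonde system and using \eqref{eq:taylor}, we find $\alpha_i$ with $|\alpha_i|\le C^me^{kR}$ and $B_\nu=\sum\alpha_iu_i$ on $J$.
This equality persists on $[x_a,\infty)$, since a compactly supported spline with only $m$ knots is zero.
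The support of $B_\nu$ has length at least $\ell_2/6$, and $\|u_i\|^2\le3Y$.
So on $[x_a,\infty)$ the function $b_\nu$ is a combination of the unit vectors $\hat u_i=u_i/\|u_i\|$ with coefficients at most $C^me^{mR}$.
Define $\hat v_0,\dots,\hat v_k$ at the right end in the same way.

For $u,v$ in the spaces \eqref{eq:UV} belonging to $D'$, the supports of $u_-$ and $v_+$ are disjoint, so $\ip uv=-\ip{P'u_-}{P'v_+}$.
The projections depend only on the restrictions to $[x_a,x_b]$.
Hence
\[
\rho_j(D')\le C^me^{2mR}\sigma_j,
\]
where $\sigma_j$ is the $j$th singular value of the $m\times m$ matrix with entries
\[
-\ip{P'\hat u_i}{P'\hat v_l}=\ip{\hat u_i-P'\hat u_i}{\hat v_l-P'\hat v_l}.
\]
Choose $j$ of its rows and $j$ of its columns.
By Hadamard's inequality, the modulus of this minor is at most the product of the cosines between $D'+\operatorname{span}\{\hat u_i\}$ and $D'+\operatorname{span}\{\hat v_l\}$, taken over the chosen indices.
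Adjoin the $2j$ chosen outer knots to $x_a,\dots,x_b$.
The two spaces are then spanned by the first $n'+j$ and by the last $n'+j$ $B$-splines of the new knot sequence, so Theorem~\ref{thm:det} applies.
The matrix of all minors of order $j$ has order at most $2^m$ and norm at least $\sigma_j^j$.
Thus $\sigma_j^j\le2^m\exp(-j^2(n/m-9))$, and by \eqref{eq:mono}
\[
\rho_j(D)\le C^m\exp(2mR-jn/m)=C^m\exp(-jn/(2m)).\qedhere
\]
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
{\it Accuracy.}
As $u$ runs through the bases chosen in Step 2, the functions $E_{l(p)}u$ form an orthonormal basis of $\mathcal S$.
For $s(u)\le s<l(p)$ we have $u\in G_s$, so
\[
\|E_su\|^2-\|E_{s+1}u\|^2=\|E_su-E_{s+1}u\|^2\le\eta_s^2\|E_su\|^2.
\]
It follows that $\|E_su\|\le2$ and $\|E_su-E_{s+1}u\|\le2\eta_s$.
For coefficients $\alpha=(\alpha_u)$,
\[
\sum_u\alpha_u\big(E_{s(u)}u-E_{l(p)}u\big)=\sum_{s\ge0}\ \sum_{p:\,l(p)>s}\ \sum_{u\in T_p:\,s(u)\le s}\alpha_u(E_su-E_{s+1}u).
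\]
The innermost sum has at most $k$ terms and is supported in $I_{p,s+1}$.
These intervals overlap at most twice.
So the norm of the whole expression is at most $\sum_s2\eta_s\sqrt{2k}\,|\alpha|\le\varepsilon|\alpha|/3$.
The Gram matrix of the output is therefore within $2\varepsilon/3+\varepsilon^2/9\le\varepsilon$ of the identity. In particular, the output is a basis.

{\it Overlap.}
An element with $s(u)=s$ is supported in $I_{p,s}$.
Each value of $s$ thus contributes at most $2k$, and the overlap is at most $2k(1+\log_2\lceil N/k\rceil)$.

Now let $\varepsilon>0$ and $t=1+\log(1/\varepsilon)/k$.
The function $E_su-E_{s+1}u$ is the sum of the projections of $E_su$ onto the two spaces $D^\pm_{p,s+1}\ominus D^\pm_{p,s}$.
If the one with the plus sign is non-zero, then $D=D^+_{p,s}$ has dimension $n=k(2^s-1)$.
In the notation \eqref{eq:UV}, this space lies in $V$, and $E_su\in U$.
The other side is symmetric.
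If $\rho_j\le\eta_s/2$ on both sides, the minimax principle gives $\operatorname{codim}G_s\le2(j-1)$.

For $s\ge1$ we have $n\ge2^sm/4$ and $\log(2/\eta_s)\le Cm(t+s)$.
By Theorem~\ref{thm:rank}, we can take $j=\lceil Cm((t+s)/2^s)^{1/3}\rceil$.
Adding the codimensions of $G_s,G_{s+1},\dots$, we get
\[
\operatorname{codim}F_s\le Ck\big((t+s)/2^s\big)^{1/3},
\]
which holds trivially for $s=0$ as well.
In each tuplet, at most $\operatorname{codim}F_s$ elements have $s(u)=s+1$.
The overlap is therefore at most
\[
2k+2k\sum_{s\ge0}\min\Big\{1,\,C\big((t+s)/2^s\big)^{1/3}\Big\}\le Ck\log(1+t).
\]
The smaller of the two bounds is at most $C\Lambda(k,N,\varepsilon)$.
\end{proof}

\subsection{The lower bounds}
Let $\xi_\nu=\nu$.
Then $\mathbf H$ is a Toeplitz matrix.
Its symbol $E(z)=E(1/z)$ is a Laurent polynomial with exponents in $[-k,k]$, given by \cite{Schoenberg}
\begin{equation}\label{eq:symbol}
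E(e^{i\omega})=\sum_{l\in\mathbb Z}\Big(\frac{2\sin(\omega/2)}{\omega+2\pi l}\Big)^{2m}.
\end{equation}
On the unit circle $(2/\pi)^{2m}\le E\le1$, so $\|\mathbf H^{-1}\|\le C^m$.
The coefficient matrix $\mathbf P$ of an $\varepsilon$-orthonormal basis satisfies
\begin{equation}\label{eq:frame}
(1-\varepsilon)\mathbf H^{-1}\preceq\mathbf P\mathbf P^\top\preceq(1+\varepsilon)\mathbf H^{-1}.
\end{equation}

\begin{lemma}\label{lem:roots}
Let $j=\lfloor m/2\rfloor$.
Then $E$ has zeros $\zeta_p=-e^{-\theta_p}$ with $0<\theta_1<\dots<\theta_j<\pi$ and $\theta_1\le2\pi/m$.
\end{lemma}
\begin{proof}
Put $\omega=\pi+i\theta$ in \eqref{eq:symbol}, with $\theta=\pi\tan(p\pi/(2m))\le\pi$ and $0\le p\le j$.
The terms $l=0$ and $l=-1$ are equal and real, with sign $(-1)^p$.
Relative to their sum, the other terms contribute at most $\sum_{l\ge1}\big(2/(1+(2l+1)^2)\big)^2<1$.
So $E(-e^{-\theta})$ changes sign between consecutive values of $p$.
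Finally, $\pi\tan(\pi/(2m))\le2\pi/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Let $\mathbf x=N^{-1/2}(e^{i\nu\omega})_{\nu=1}^N$.
Then $\mathbf x^*\mathbf P\mathbf P^\top\mathbf x$ is a trigonometric polynomial in $\omega$ of degree at most $L-m$, and $\mathbf x^*\mathbf H^{-1}\mathbf x\to1/E(e^{i\omega})$ as $N\to\infty$.
By \eqref{eq:frame}, a subsequence of these polynomials converges to some $Q$ with $|1-QE|\le\varepsilon$ for real $\omega$.
The trigonometric polynomial $1-QE$ has degree at most $L$ and equals one at $\pi+i\theta_1$.
The maximum principle gives $1\le\varepsilon e^{L\theta_1}$.
For the last claim take $L=2^{s+1}k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every non-zero spline has support of length at least $m$, and the range of the knots is $N+k\le2N$.
So the relative total support is at least $m/2$, and we may assume that $t=\min\{N,\log(1/\varepsilon)\}/k$ is large.

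Put $h(z)=\prod_{p\le j}(1-\zeta_pz)$, with $j\ge k/2$ as in Lemma~\ref{lem:roots}.
Then $E/h$ is a Laurent polynomial with exponents in $[-k,k-j]$.
Its Mahler measure equals that of $E$, which is at most one.
Hence $|E/h|\le4^k$ and $|1/h|\le C^m$ on the unit circle.

Divide the indices $1,\dots,N$ into consecutive {\it cells} of $2k$ indices, ignoring a remainder.
Let $\lambda$ be a power of two with $1\le\lambda\le c_0t$, where $c_0$ is a small absolute constant.
Put $K=\lfloor N/(4k\lambda)\rfloor\ge8$.
For $1\le a\le\lambda<b\le2\lambda$, call the cells numbered $a+2\lambda r$ {\it sources} and those numbered $b+2\lambda r$ {\it targets}, $0\le r<K$.

We define three $N\times jK$ matrices.
Let $\nu$ run through the indices in positions $k+1,\dots,k+j$ of the sources.
The columns of $\mathbf X$ and $\mathbf W$ consist of the coefficients of $z^1,\dots,z^N$ in $z^\nu E/h$ and in the power series $z^\nu/h$, respectively.
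The columns of $\mathbf Y$ are the unit vectors at the first $j$ indices of each target.
Each column of $\mathbf X$ is supported in its source, and $\|\mathbf X\|,\|\mathbf W\|\le C^m$.
The matrix $\mathbf H\mathbf W-\mathbf X$ vanishes outside its last $k$ rows.
So by \eqref{eq:frame},
\begin{equation}\label{eq:pert}
\mathbf Y^\top\mathbf P\mathbf P^\top\mathbf X=\mathbf Y^\top\mathbf W+\mathbf R_1+\mathbf R_2,\qquad\operatorname{rank}\mathbf R_1\le k,\quad\|\mathbf R_2\|\le C^m\varepsilon.
\end{equation}

The matrix $\mathbf Y^\top\mathbf W$ is block triangular.
If $1/h=\sum w_lz^l$, its diagonal blocks are $[w_{L+p-q}]_{p,q=1}^j$ with $0<L\le4\lambda k$.
By the Jacobi--Trudi identity, each has determinant $(\zeta_1\cdots\zeta_j)^L$.
Thus $|\det\mathbf Y^\top\mathbf W|\ge e^{-4\pi\lambda kjK}$.
As its norm is at most $C^m$, at least half of its singular values are at least $C^{-m}e^{-8\pi\lambda k}$.
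For small $c_0$ this exceeds $\|\mathbf R_2\|$.
The matrix \eqref{eq:pert} then has rank at least $jK/2-k\ge kK/8\ge cN/\lambda$.
Hence at least $cN/\lambda$ columns of $\mathbf P$ have non-zero entries both in a source and in a target.

Suppose that the $i$th column has non-zero entries in $n_i$ cells.
It is counted for at most $\min(n_i,\lambda)^2$ of the $\lambda^2$ pairs $(a,b)$.
Summing over the pairs gives
\[
\sum_i\min(n_i,\lambda)^2/\lambda\ge cN.
\]
The sum of $\min(n_i,\lambda)^2/\lambda$ over all powers of two $\lambda$ is at most $4n_i$.
Therefore $\sum_in_i\ge cN\log t$.

By (B1), the support of a spline contains that of every $B$-spline that occurs in it.
$B$-splines from non-adjacent cells do not overlap.
So the $i$th basis element has support of length at least $mn_i/2$, and the relative total support is at least $ck\log t$.
\end{proof}

\begin{thebibliography}{99}\small
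\bibitem{deBoor} {\sc C. de Boor}, {\em A Practical Guide to Splines}, revised ed., Springer, 2001.
\bibitem{deBoor76} {\sc C. de Boor}, {\em Odd-degree spline interpolation at a biinfinite knot sequence}, in Approximation Theory (Bonn, 1976), Springer, 1976, pp.~30--53.
\bibitem{BS} {\sc C. de Boor and I. J. Schoenberg}, {\em Cardinal interpolation and spline functions VIII. The Budan--Fourier theorem for splines and applications}, in Lecture Notes in Math. 501, Springer, 1976.
\bibitem{Cambier} {\sc L. Cambier, C. Chen, E. G. Boman, S. Rajamanickam, R. S. Tuminaro, and E. Darve}, {\em An algebraic sparsified nested dissection algorithm using low-rank approximations}, SIAM J. Matrix Anal. Appl., 41 (2020), pp.~715--746.
\bibitem{CS} {\sc G.-S. Cheon and B. L. Shader}, {\em Sparse orthogonal matrices and the Haar wavelet}, Discrete Appl. Math., 101 (2000), pp.~63--76.
\bibitem{DMS} {\sc S. Demko, W. F. Moss, and P. W. Smith}, {\em Decay rates for inverses of band matrices}, Math. Comp., 43 (1984), pp.~491--499.
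\bibitem{DDPW} {\sc D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson}, {\em Superconcentrators, generalizers and generalized connectors with limited depth}, in Proc. 15th ACM STOC, 1983, pp.~42--51.
\bibitem{Heller} {\sc D. Heller}, {\em Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems}, SIAM J. Numer. Anal., 13 (1976), pp.~484--496.
\bibitem{HY} {\sc K. L. Ho and L. Ying}, {\em Hierarchical interpolative factorization for elliptic operators: differential equations}, Comm. Pure Appl. Math., 69 (2016), pp.~1415--1451.
\bibitem{JK} {\sc R. C. Jones and L. A. Karlovitz}, {\em Equioscillation under nonuniqueness in the approximation of continuous functions}, J. Approx. Theory, 3 (1970), pp.~138--145.
\bibitem{Karlin} {\sc S. Karlin}, {\em Total Positivity}, Stanford University Press, 1968.
\bibitem{Kingman} {\sc J. F. C. Kingman}, {\em A convexity property of positive matrices}, Quart. J. Math., 12 (1961), pp.~283--284.
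\bibitem{KPW} {\sc M. Kos, K. Podg\'orski, and H. Wu}, {\em Structural packing and dyadic factorization of sparse positive definite matrices}, arXiv:2505.08144, 2025.
\bibitem{LNP} {\sc X. Liu, H. Nassar, and K. Podg\'orski}, {\em Splinets -- efficient orthonormalization of the $B$-splines}, arXiv:1910.07341, 2019.
\bibitem{Lyche} {\sc T. Lyche}, {\em A note on the condition numbers of the $B$-spline bases}, J. Approx. Theory, 22 (1978), pp.~202--205.
\bibitem{PS} {\sc M. Passenbrunner and A. Shadrin}, {\em On almost everywhere convergence of orthogonal spline projections with arbitrary knots}, J. Approx. Theory, 180 (2014), pp.~77--89.
\bibitem{SS} {\sc K. Scherer and A. Yu. Shadrin}, {\em New upper bound for the $B$-spline basis condition number II. A proof of de Boor's $2^k$-conjecture}, J. Approx. Theory, 99 (1999), pp.~217--229.
\bibitem{Schoenberg} {\sc I. J. Schoenberg}, {\em Cardinal Spline Interpolation}, SIAM, 1973.
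\bibitem{Zhong} {\sc Y. Zhong}, {\em An improvement on $B$-spline basis condition number}, arXiv:2606.12270, 2026.
\end{thebibliography}
\end{document}
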